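# The price of convexity in calibrated anomaly detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Menon and Williamson [2018] estimate the tail of a density by minimising a convex, partially capped loss over kernelised scorers. We show that this approach cannot exploit smoothness beyond order 3/2. We work on the $d$-dimensional torus, with smooth Lipschitz losses that admit kernel absorption. Our kernels are stationary and sufficiently smooth, with a deterministic effective bandwidth $h\to0$ such that $nh^d\to\infty$; the Gaussian one-class SVM is included. For *every* $C^{3/2}$ density that is almost everywhere positive and crosses the threshold regularly, the squared error on the anomalous region has exact order $h^3+1/(nh^d)$. The best rate is thus $n^{-3/(d+3)}$, even for analytic densities. We also construct a $C^\infty$ density for which the lower bound applies to $p$-values, after any monotone recalibration of the scores. On this density, the uncapped loss achieves $n^{-1+\varepsilon}$.

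## 1 Does capping the loss help?

A calibrated anomaly detector needs to model a density $p$ only where it falls below a threshold $\alpha$. Menon and Williamson [2018] exploit this by capping a proper loss. As the capped loss is non-convex, they remove the cap from its background term. The resulting *partially capped* loss is convex, controls a quantile implicitly, and can be kernelised without quadrature. The one-class SVM [Schölkopf et al., 2001] has the same form.

They suggest informally that estimating a capped density is easier than estimating the full density, and make no claim about rates. We show that their convex estimator can be polynomially *less* accurate than the uncapped one, on the very region it is designed to model. Under the assumptions of §2, our contributions are as follows.

(**C1**) We prove a lower bound of order $h^3+1/(nh^d)$ for each individual regular density, and a matching upper bound (§3). Errors are counted only on $\{p<\alpha\}$, where the target is as smooth as $p$.

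(**C2**) We construct a smooth density for which the bound holds for $p$-values, even if an oracle chooses the monotone map from scores to $p$-values (§4).

(**C3**) We trace the obstruction to the convex relaxation: neither the uncapped nor the fully capped least-squares loss suffers from it (§5).

| Loss | Convex? | Targets only the tail? | Squared tail error for $p\in C^s$ |
|---|---|---|---|
| Uncapped | ✓ | × | at most $n^{-2s/(2s+d)}$ |
| Fully capped | × | ✓ | at most $(n/\log n)^{-2s/(2s+d)}$ |
| Partially capped, $s\le 3/2$ | ✓ | ✓ | at most $n^{-2s/(2s+d)}$ |
| Partially capped, $s\ge3/2$ | ✓ | ✓ | **exactly** $n^{-3/(d+3)}$ |

Table 1: Orders in probability with the best tuning. The first two rows refer to the estimators of Proposition 7. The last two use the assumptions of §2, and the last is for regular densities.

## 2 Background on capped density estimation

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ with Lebesgue measure $\mu$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$. Let $P$ have density $p$, and let $P_n$ be the empirical measure of $n$ independent samples. We write $C^s$ for the Hölder space of order $s$, and $Y_n=\Omega_P(a_n)$ if $a_n/Y_n$ is bounded in probability.

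**The target.** Fix $q\in(0,1)$. The implicit threshold of Menon and Williamson [2018, Appendix C] is the unique $\alpha$ with $\int p\wedge\alpha\,d\mu=q$. Note that $\alpha\ge q$. The anomalous region is $S=\{p<\alpha\}$. We call $p$ *regular* if

- $p\in C^{3/2}$,
- $\mu\{p=0\}=\mu\{p=\alpha\}=0$, and
- some $x_0$ has $p(x_0)=\alpha$ and $\nabla p(x_0)\ne0$.

**Losses.** Kernel absorption requires the background loss $\ell(-1,v)=v^2/2$. We pair it with $\ell(+1,v)=-\psi(v)$, where

$$\psi\in C^3(\mathbb R),\qquad \psi'>0,\qquad \psi''\le0,\qquad \psi',\psi''\text{ are bounded}.\tag{L}$$

Let $\Psi$ be the inverse of $v\mapsto v/\psi'(v)$ on $[0,\infty)$. It is $C^2$, with $\Psi'>0$. The uncapped Bayes-optimal scorer, the threshold, and the partially capped Bayes-optimal scorer are

$$u=\Psi(p),\qquad \rho^*=\Psi(\alpha),\qquad f^*=u\wedge\rho^*.$$

> **Example 1:** The choice $\psi(v)=v$ gives the least-squares (LSIF) loss, with $f^*=p\wedge\alpha$. The logistic choice $\psi(v)=-\log(1+e^{-v})$ also satisfies (L).

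**Kernels.** Consider a stationary kernel with Fourier coefficients $t_k=t_{-k}\in[0,1]$, $k\in\mathbb Z^d$. Let $T$ be its integral operator, and $\|f\|_T^2=\sum_k|f_k|^2/t_k$ its squared RKHS norm. Absorbing the background loss into a kernel with coefficients $\lambda_k$ and regularisation strength $\gamma$ gives $t_k=\lambda_k/(\lambda_k+\gamma)$ [Flaxman et al., 2017].

The kernel may vary with $n$. We assume that, for fixed $A$ and $\nu>\max(d,3)$, and a deterministic sequence $h=h_n$,

$$1-t_k\le Ah^2(1+|k|^2),\qquad t_k\le A(h|k|)^{-\nu},\qquad h\to0,\qquad \sigma^2\doteq\frac1{nh^d}\to0.\tag{K}$$

> **Example 2:** The two inequalities in (K) hold for:
>
> - the periodised, normalised Gaussian kernel, $t_k=e^{-2\pi^2h^2|k|^2}$;
> - an absorbed Matérn kernel, $\lambda_k\asymp(1+|k|^2)^{-\nu/2}$, with $\gamma=h^\nu$;
> - an absorbed Gaussian kernel of fixed width, $\lambda_k=e^{-a_0|k|^2}$, with $\gamma=e^{-a_0/h^2}$;
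> - the spectral cutoff, $t_k=\mathbf 1\{|k|\le1/h\}$.
>
> For the absorbed kernels, use $1-t_k\le1\wedge(\gamma/\lambda_k)$ and $t_k\le1\wedge(\lambda_k/\gamma)$.

**The estimator.** Let $(\hat f,\hat\rho)$ be any measurable minimiser of the objective of Menon and Williamson [2018, §6.1],

$$P_n[\psi(\rho)-\psi(f)]_+-q\,\psi(\rho)+\tfrac12\|f\|_T^2.\tag{1}$$

We clip its scores to the admissible range, and estimate $p\wedge\alpha$ by $\hat p=\Psi^{-1}([\hat f\wedge\hat\rho]_+)$. Conditions (L) and (K) are assumed throughout.

## 3 The exact error of partially capped losses

### 3.1 Smoothness helps only up to order 3/2

We begin with an upper bound, whose proof also supplies the estimates needed for our lower bounds.

**Proposition 3:** *If $p\in C^s$ for some $s>0$, then*

$$\|\hat p-p\wedge\alpha\|^2=O_P\Big(h^{\min(2s,3)}+\frac1{nh^d}\Big).$$

For $s\le3/2$, tuning $h$ gives the usual nonparametric rate $n^{-2s/(2s+d)}$. Our main result is that no further smoothness helps.

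**Theorem 4:** *For every regular density $p$,*

$$\int_S(\hat p-p)^2\,d\mu=\Omega_P\Big(h^3+\frac1{nh^d}\Big).$$

*In particular, this error is $\Omega_P(n^{-3/(d+3)})$ for all losses and kernel sequences satisfying (L) and (K). This order is attained when $h\asymp n^{-1/(d+3)}$.*

The density is fixed here, so the loss and the kernels may be chosen with full knowledge of it.

### 3.2 Why the error enters the anomalous region

The target $f^*$ has a kink along $\{p=\alpha\}$. This alone does not explain Theorem 4, since a smooth scorer could equal $u$ on $S$ and continue upwards beyond it. Clipping that scorer would give a perfect estimate.

The convex relaxation prevents this continuation. Its uncapped background term charges *linearly* for scores above the threshold, so the minimiser barely exceeds $\hat\rho$. A function that is smooth at scale $h$ must therefore start to bend while still inside $S$. This creates errors of size $h$ on a set of volume $h$.

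The variance term needs a separate argument. The estimator is nonlinear and the kernel need not be local, so the dual variables outside $S$ could conceivably cancel the noise inside it. We exclude this by testing the optimality conditions against a smoothed copy of that noise.

## 4 Recalibration does not remove the error

The final goal of calibrated anomaly detection is the $p$-value $\eta(x)=F(p(x))$, where $F$ is the distribution function of $p(\mathsf X)$ for $\mathsf X\sim P$. Since $P(S)\le q$, this is required at least on $S$. Given a scorer $f$, Menon and Williamson [2018, Equation 3] use

$$\hat\eta_f(x)=P_n\{x':f(x')<f(x)\}.\tag{2}$$

This depends only on the ordering of the scores, so one might hope that it undoes the bending. In general, no monotone map does.

**Theorem 5:** *Fix $d$, $q$, $\psi$, $A$ and $\nu$. There is a regular density $p\in C^\infty$ such that, for every kernel sequence satisfying (K),*

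$$\inf_{g\text{ non-decreasing}}\int_S\big(g(\hat f)-\eta\big)^2d\mu=\Omega_P\Big(h^3+\frac1{nh^d}\Big).$$

The map $g$ may depend on both the sample and $p$. The density is the following one, for a small fixed $\beta$.

> **Example 6:** Choose a smooth $\frac12$-periodic $\pi_0\ge0$ with $\int_0^1[1-\pi_0]_+=\int_0^1[\pi_0-1]_+=1-q$, and with the following shape. In each period, $\{\pi_0\le1\}$ is an interval $[y_0,y_1]$. On it, $\pi_0$ falls from $1$ to a non-degenerate zero and rises back to $1$. Its derivative there vanishes only at that zero and at $y_1$, near which $\pi_0(y)=1+(y-y_1)^3$.
>
> Choose a smooth $\frac12$-periodic $\chi$ that equals $y-y_1$ near $y_1$, and vanishes near $y_0$ and near the zero. Require also that it integrates to zero on each of $\{\pi_0<1\}$ and $\{\pi_0>1\}$. Set
>
> $$p_\beta(x)=\pi_0(x_1)+\beta\chi(x_1).$$
>
> For small $\beta>0$, the perturbation preserves the sign of $\pi_0-1$ and both integrals. Thus $p_\beta$ is a regular density with $\alpha=1$. It crosses $\alpha$ with a fixed slope at $y_0$, and with slope $\beta$ at $y_1$.
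>
> For $z$ up to slightly above $1$, we have $F'(z)=\sum z/|(\pi_0+\beta\chi)'(y)|$, summed over the preimages $y\in[0,1)$ of $z$. This is bounded above, and is bounded away from zero near $z=1$.

The scorer bends much more at the steep crossing than at the shallow one. Points near the two crossings are therefore ranked in the wrong order.

## 5 Comparison with other estimators

### 5.1 Uncapped and fully capped losses

Standard arguments show that the two other least-squares losses of the framework do not saturate. The uncapped objective $-P_nf+\frac12\|f\|_T^2$ is minimised by $TP_n$.

**Proposition 7:** *Let $p\in C^s$ for any $s>0$, and use the spectral cutoff or absorbed Gaussian kernel of Example 2.*

*(a) We have $\|TP_n-p\|^2=O_P(h^{2s}+\sigma^2)$.*

*(b) For the density of Example 6 and any $\varepsilon\in(0,1)$, the scorer $f=TP_n$ with $h=n^{-\varepsilon/(2d)}$ has $\int_S(\hat\eta_f-\eta)^2d\mu=O_P(n^{-1+\varepsilon})$.*

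*(c) Given $\alpha$ and $B>\|p\|_\infty$, let $\bar f$ minimise $-P_n(f\wedge\alpha)+\frac12\|f\wedge\alpha\|^2$ over trigonometric polynomials with frequencies $|k|\le1/h$ and $\|f\|_\infty\le B$. Then $\|\bar f\wedge\alpha-p\wedge\alpha\|^2=O_P(h^{2s}+\sigma^2\log n)$.*

Part (c) estimates the same kinked target as (1), also with smooth scorers. The difference is that it does not penalise scores above the threshold.

### 5.2 Relation to one-class SVMs and other earlier work

For $\psi(v)=v$, objective (1) is the one-class SVM, since changing the weight of the regulariser only rescales the solution. The closest earlier analysis is that of Vert and Vert [2006]. For Gaussian kernels on $\mathbb R^d$ with vanishing bandwidth, they proved $L_2$ convergence to the truncated density, with upper bounds based on a modulus of continuity. Theorem 4 gives a lower bound for the periodic version of this estimator, and identifies its exact rate. Thomas et al. [2015] recalibrate the offset of a one-class SVM on held-out data. Theorem 5 limits what recalibrating a single fitted scorer can achieve on $S$.

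Saturation is familiar for kernel ridge regression [Bauer et al., 2007, Li et al., 2023]. There, the limiting smoothness grows with that of the kernel. Here it remains 3/2, even for a spectral cutoff. The exponent itself is known as the limit for truncation in $L_2$-based smoothness spaces [Bourdaud and Meyer, 1991, Oswald, 1992]; Lemma 8 is an elementary version of that phenomenon.

## 6 Concluding remarks

Under (L) and (K), convex partial capping fixes the best rate at $n^{-3/(d+3)}$ for every regular density. For some smooth densities, the lower bound persists for $p$-values after any monotone recalibration.

Our results do not cover data-driven bandwidths, non-stationary kernels, non-quadratic background losses, or the roughest Matérn kernels in dimensions one and two. Also, our $h^3$ bound comes from a thin layer below the threshold. It leaves open the option of training at a higher threshold than the one used for detection, at the cost of modelling more of the density.

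## A Proofs

Integrals are with respect to $\mu$ unless indicated. We take $s\le3/2$, with $s=3/2$ for regular densities, and write

$$\Delta^2=h^{2s}+\sigma^2,\qquad p_\alpha=p\wedge\alpha,\qquad r=p-p_\alpha,\qquad D_zf=f(\cdot+z)+f(\cdot-z)-2f.$$

Throughout, $n$ is sufficiently large. In Lemmas 8–10, constants depend on $p$ only through a bound on its $C^s$ norm.

By (K), $\sum_kt_k\le Ch^{-d}$, and there is $\kappa\in(0,1]$ such that $t_k\ge\frac12$ for $|k|\le\kappa/h$. Also $\|f\|\le\|f\|_T$. Fix an even Schwartz function $\phi\ge0$ with integral one and $\phi(0)>0$, whose Fourier transform is supported in the ball of radius $\kappa$. Let $\phi_h$ be the periodisation of $h^{-d}\phi(\cdot/h)$, and set

$$f^\circ=\phi_h*f^*\le\rho^*.$$

### A.1 Helper results

**Lemma 8:** *If $p\in C^s$, each of the following is at most $Ch^{2s}$:*

$$\int r(\rho^*-f^\circ),\quad \sum_k(1\wedge h|k|)^4|f_k^*|^2,\quad \|Tf^*-f^*\|^2,\quad \|f^\circ-Tf^*\|_T^2,\quad\|f^\circ-f^*\|^2.$$

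*Proof.* Let $w=[\rho^*-u]_+=\rho^*-f^*$. We claim that for all $z\in\mathbb R^d$,

$$\int[u-\rho^*]_+\,w(\cdot+z)+\|D_zw\|^2\le C|z|^{2s}.\tag{3}$$

Since $u\in C^s$, this is immediate if $s\le1$ or $|z|\ge1$. Otherwise let $\delta=|z|$, fix $x$, and put $U(y)=u(x+yz/\delta)-\rho^*$. By translation invariance, it suffices to bound the integrals along $y\in[0,1]$, uniformly in $x$.

If $U$ has no zero in $[y-\delta,y+\delta]$, the first integrand vanishes and the second is at most $C\delta^{2s}$. Otherwise, both are at most $4\delta^2\sup_{[y-\delta,y+\delta]}|U'|^2$.

Take a maximal $\delta$-separated set of zeros $y_1<\dots<y_J$ in $[-\delta,1+\delta]$. Each $y$ of the second kind is within $2\delta$ of some $y_j$. For $j<J$, let $l_j=y_{j+1}-y_j\ge\delta$. By Rolle's theorem, $|U'|\le Cl_j^{s-1}$ within $3\delta$ of $y_j$. As $\sum l_j\le3$ and $2s\le3$, these points contribute at most

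$$C\delta^3\Big(1+\sum_{j<J}l_j^{2s-2}\Big)\le C\delta^3(1+3\delta^{2s-3})\le C'\delta^{2s}.$$

This proves (3).

Since $r\le C[u-\rho^*]_+$, integrating (3) against $h^{-d}\phi(z/h)$ gives the first bound. Averaging (3) over $|z|\le h$ and using Parseval's identity gives the second. By (K) and the choice of $\phi$, both $(1-t_k)^2$ and $((\phi_h)_k-t_k)^2/t_k$ are at most $C(h^4+(1\wedge h|k|)^4)$; the latter equals $t_k$ for $|k|>\kappa/h$. This gives the third and fourth bounds, which imply the fifth. □

**Lemma 9:** *Let $\Gamma(x,\cdot,\cdot)$ be $L$-Lipschitz for each $x$, and fix $f_0,v_0$ in the RKHS. Then*

$$\mathbb E\sup_{\|f-f_0\|_T,\ \|v-v_0\|_T\le R}\big|(P_n-P)\big(\Gamma(\cdot,f,v)-\Gamma(\cdot,f_0,v_0)\big)\big|\le CLR\sigma.$$

*Proof.* The class contains zero, so we may treat the two signs separately and symmetrise. The vector contraction inequality [Maurer, 2016] states that, for $L$-Lipschitz $\Gamma_i$ and independent Rademacher signs,

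$$\mathbb E\sup_y\sum_i\epsilon_i\Gamma_i(y_i)\le\sqrt2L\;\mathbb E\sup_y\sum_{i,j}\epsilon_{ij}y_{ij}.$$

An RKHS ball of radius $R$ has Rademacher average at most $R(\sum_kt_k/n)^{1/2}\le CR\sigma$. □

Next, put $\tau=\psi(\rho)$, $\hat\tau=\psi(\hat\rho)$ and $\tau^*=\psi(\rho^*)$. Objective (1) is jointly convex in $(f,\tau)$. We may let $\tau$ range over $\mathbb R$, since any optimal $\tau$ is an empirical quantile of $\psi(f)$ and so lies in the range of $\psi$. Define

$$G(f,\tau)=\tfrac12\|f-Tf^*\|_T^2+\int r[\tau-\psi(f)]_++\int p_\alpha[\psi(f)-\tau]_++\int p_\alpha\,\mathcal B(f),\tag{4}$$

where $\mathcal B(f)=\psi(f^*)+\psi'(f^*)(f-f^*)-\psi(f)$. By (L), $0\le\mathcal B(f)\le C(f-f^*)^2$.

**Lemma 10:** *If $p\in C^s$, then*

$$G(\hat f,\hat\tau)+\|\hat f-f^\circ\|_T^2+\|\hat f-f^*\|^2+(\hat\rho-\rho^*)^2\le Ch^{2s}+O_P(\Delta\sigma).$$

*Proof.* Since $\int p_\alpha=q$,

$$P[\tau-\psi(f)]_+-q\tau=\int r[\tau-\psi(f)]_++\int p_\alpha[\psi(f)-\tau]_+-\int p_\alpha\psi(f).$$

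Also $p_\alpha\psi'(f^*)=f^*$ and $\langle f^*,f\rangle=\langle Tf^*,f\rangle_T$. Hence $G$ equals the population version of (1), up to an additive constant. By Lemma 8 and $f^\circ\le\rho^*$, we have $G(f^\circ,\tau^*)\le Ch^{2s}$.

We have $r\le Cp_\alpha$ and $\int r=1-q$, and $\psi(f^*)=\tau^*$ wherever $r>0$. Thus

$$(1-q)|\tau-\tau^*|\le\int r|\tau-\psi(f)|+C\|f-f^*\|\le C'(G+\|f-f^*\|).$$

Let $\varrho=\|f-f^\circ\|_T+|\tau-\tau^*|$. Lemma 8 and (4) now give $\varrho\le C(G+\sqrt G+h^s)$. Therefore

$$\varrho\le1\implies\varrho^2\le C(G+h^{2s}).\tag{5}$$

Let $Z(R)$ be the supremum over $\varrho\le R$ of

$$\big|(P_n-P)\big([\tau-\psi(f)]_+-[\tau^*-\psi(f^\circ)]_+\big)\big|.$$

Viewing $\tau$ as a constant function, Lemma 9 gives $\mathbb EZ(R)\le CR\sigma$.

We now use the usual convex localisation argument. Suppose the minimiser has $\varrho>M\Delta$, for a large fixed $M$. The segment joining it to $(f^\circ,\tau^*)$ contains a point with $\varrho=M\Delta$, whose empirical objective is at most that of $(f^\circ,\tau^*)$. At that point $G\le Ch^{2s}+Z(M\Delta)$, so (5) gives

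$$M^2\Delta^2\le C(\Delta^2+Z(M\Delta)).$$

This has probability $O(1/M)$. Outside that event, $G(\hat f,\hat\tau)\le Ch^{2s}+Z(M\Delta)$. The other bounds follow from (5), Lemma 8 and $\psi'>0$. □

The next two lemmas treat the cases where bias and variance dominate.

**Lemma 11:** *Let $p$ be regular and $\sigma^2=o(h^3)$. There are $a,c>0$ such that, with probability tending to one, the set*

$$E=\{x:\ 5ah\le\rho^*-u(x)\le40ah,\ \ |\hat f(x)-u(x)|>ah\}$$

*has $\mu(E)\ge ch$. These constants depend on $p$ only through a bound on its $C^{3/2}$ norm and its restriction to a neighbourhood of $x_0$.*

*Proof.* With probability tending to one, the left side of Lemma 10 is at most $C_0h^3$. We work on this event.

Let $b=|\nabla u(x_0)|$ and $\omega=\nabla u(x_0)/b$. Put $l=\varepsilon h$ and $z=l\omega$, with $\varepsilon\in(0,1)$ to be fixed. Let $\nu'=\nu\wedge4>3$.

The squared Fourier multiplier of $D_z$ is at most $C(1\wedge l|k|)^4\le C(l|k|)^{\nu'}$, while $t_k\le C(h|k|)^{-\nu'}$. Using Lemma 8 for the band-limited function $f^\circ$, we obtain

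$$\|D_z\hat f\|^2\le C\varepsilon^{\nu'}\|\hat f-f^\circ\|_T^2+C\varepsilon^4\sum_{|k|\le\kappa/h}(h|k|)^4|f^*_k|^2\le C'\varepsilon^{\nu'}h^3.\tag{6}$$

Choose a ball $V$ centred at $x_0$ on which $0.9b\le\partial_\omega u\le1.1b$ and $p\ge\alpha/2$. Let $\Lambda$ consist of the points in the concentric ball of half the radius with $bl/4\le\rho^*-u\le bl/2$. Integrating along lines parallel to $\omega$ gives $\mu(\Lambda)\ge c_1l$ for small $l$, with $c_1$ independent of $\varepsilon$. For $x\in\Lambda$,

$$2u(x)-u(x-z)\ge\rho^*+0.4\,bl.\tag{7}$$

We remove two subsets of $\Lambda$.

- The points with $|D_z\hat f(x)|>bl/20$ have measure at most $C\varepsilon^{\nu'-3}l$, by (6). Fix $\varepsilon$ so that this is at most $c_1l/4$.
- The points with $\hat f(x+z)\ge\rho^*+0.2\,bl$ have measure $O(h^2)=o(l)$. Indeed, $\hat\rho-\rho^*=O(h^{3/2})$, so at these points $\psi(\hat f(x+z))-\hat\tau$ is at least a constant times $h$. The third term of (4) is at most $C_0h^3$.

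A set of measure at least $c_1l/2$ remains. Each $x$ in it has $|\hat f-u|>bl/20$ at $x$ or at $x-z$. Otherwise (7) would give

$$\hat f(x+z)=2\hat f(x)-\hat f(x-z)+D_z\hat f(x)\ge\rho^*+0.2\,bl.$$

At both $x$ and $x-z$, we have $\rho^*-u\in[bl/4,2bl]$. Take $a=b\varepsilon/20$ and $c=c_1\varepsilon/4$. □

**Lemma 12:** *Let $p$ be regular and $h^3=O(\sigma^2)$. For every $\varepsilon>0$ there is $c>0$ such that, with probability at least $1-\varepsilon$ for large $n$:*

*(a) $\mu\{x\in S:|\hat f(x)-u(x)|\ge c\sigma\}\ge c$;*

*(b) if $p$ is invariant under the shift $e=(\frac12,0,\dots,0)$, then $\mu\{x\in S:|\hat f(x)-\hat f(x+e)|\ge c\sigma\}\ge c$.*

*Proof.* Here $\Delta\asymp\sigma$. We will use $h^4=o(\sigma^2)$ and $n^{-1/2}=o(\sigma)$.

*Step 1: a test function.* Choose a closed ball $U$ with $P(U)>0$ inside an open set $Q=\{p<\alpha-\delta_0\}$, where $\delta_0>0$. Let $K=\phi_h$ for (a), and $K=\phi_h-\phi_h(\cdot+e)$ for (b). Define

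$$v(x)=\int_UK(x-y)\,d(P_n-P)(y),\qquad \tilde v=T^{-1}v.$$

Both $K$ and $T^{-1}K$ have bounded Fourier coefficients, supported on $|k|\le\kappa/h$. Their suprema and squared $L_2$ norms are therefore $O(h^{-d})$. Expanding fourth moments gives

$$\mathbb Ev(x)^4+\mathbb E\tilde v(x)^4\le C(\sigma^4+\sigma^6).$$

The same bound holds for $\mathbb Ev(\mathsf X_i)^4$, since the $i$th summand is $O(\sigma^2)$. Thus

$$\|v\|_4+\|\tilde v\|_4+(P_nv^4)^{1/4}+\|v\|_T=O_P(\sigma).\tag{8}$$

As $\phi$ is a Schwartz function, $v=O(h^4)$ uniformly outside $Q$.

Let $W=(P_n-P)(\psi'(f^*)v)$. Then $W=n^{-2}\sum_{i,j}\tilde H(\mathsf X_i,\mathsf X_j)$, where $\tilde H$ is the doubly centred version of

$$H(x,y)=\psi'(f^*(x))K(x-y)\mathbf 1_U(y).$$

Since $\|K\|_1\le2$, we have $\tilde H-H=O(1)$. The diagonal terms sum to $n^{-1}\{K(0)P_n(\psi'(f^*)\mathbf 1_U)+O(1)\}$, where $K(0)\sim\phi(0)h^{-d}$. By degeneracy, the off-diagonal sum has second moment $O(n^{-2}h^{-d})=o(\sigma^4)$. Hence, for some $c_2>0$,

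$$W=(c_2+o_P(1))\sigma^2.\tag{9}$$

*Step 2: optimality.* There are $\theta_i\in[0,1]$, equal to one when $\hat f(\mathsf X_i)<\hat\rho$, such that $\langle\hat f,v\rangle_T=P_n(\theta\psi'(\hat f)v)$. With $\zeta=\psi'(\hat f)-\psi'(f^*)$, this reads

$$\langle\hat f,\tilde v\rangle=W+P(\psi'(f^*)v)+P_n(\zeta v)-P_n\big((1-\theta)\psi'(\hat f)v\big).\tag{10}$$

We estimate the last three terms.

First, $P(\psi'(f^*)v)=\langle f^*,v\rangle+O(h^4)$, since $p\psi'(f^*)=f^*$ on $Q$. The centred average $\langle f^*,\tilde v-v\rangle$ has variance at most $C\|f^*-Tf^*\|^2/n=O(h^3/n)$. Thus

$$P(\psi'(f^*)v)=\langle f^*,\tilde v\rangle+o_P(\sigma^2).$$

Next, apply Lemma 9 to $1\wedge(f-f^*)^2$, centred at $f^\circ$. With Lemmas 8 and 10, this gives

$$P_n\big(1\wedge(\hat f-f^*)^2\big)=O_P(\sigma^2).\tag{11}$$

With probability tending to one, every sample point in $Q$ with $\theta_i<1$ has $\hat f-f^*$ above a positive constant. By (11), such points form a fraction $O_P(\sigma^2)$ of the sample. By Hölder's inequality and (8), the last term of (10) is $O_P(\sigma^{5/2})+O(h^4)$.

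Finally, $P\zeta^2$ and $P_n\zeta^2$ are $O_P(\sigma^2)$, by Lemma 10 and (11). Let $\bar\zeta$ be $\zeta$ clipped at $\pm\sigma^{1/3}$, and let $\bar v$ be $v$ clipped at $\pm\sigma^{2/3}$. Then

$$|\zeta v-\bar\zeta\bar v|\le\sigma^{-2/3}|\zeta|v^2+\sigma^{1/3}\zeta^2.$$

The right side has mean $O_P(\sigma^{7/3})$ under both $P$ and $P_n$. The product $\bar\zeta\bar v$ is $C\sigma^{1/3}$-Lipschitz in $(\hat f(x),v(x))$, and vanishes when $v=0$. Lemma 9, centred at $(f^\circ,0)$ with radius a large multiple of $\sigma$, gives $(P_n-P)(\bar\zeta\bar v)=O_P(\sigma^{7/3})$. Hence $P_n(\zeta v)=P(\zeta v)+o_P(\sigma^2)$.

Substituting these estimates and (9) into (10),

$$\langle\hat f-f^*,\tilde v\rangle-\int p\,\zeta v=(c_2+o_P(1))\sigma^2.\tag{12}$$

*Step 3: a lower bound in $L_1$.* For (a), let $Y=\hat f-f^*-(\hat\rho-\rho^*)\mathbf 1_{\{p>\alpha\}}$. The centred average $\langle\mathbf 1_{\{p>\alpha\}},\tilde v\rangle$ is $O_P(n^{-1/2})$. Replacing $\hat f-f^*$ by $Y$ in (12) therefore costs $o_P(\sigma^2)$. Moreover, $|\zeta|\le C|Y|$ on $S$, and $v=O(h^4)$ elsewhere.

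For (b), let $Y=\hat f-\hat f(\cdot+e)$. The shift by $e$ preserves $p$ and $f^*$, and reverses the signs of $v$ and $\tilde v$. The left side of (12) thus equals

$$\tfrac12\langle Y,\tilde v\rangle-\tfrac12\int p\,\big(\psi'(\hat f)-\psi'(\hat f(\cdot+e))\big)v.$$

In both cases, Hölder's inequality and (8) give $\|Y\|_{4/3}=\Omega_P(\sigma)$. Lemma 10 gives $\|Y\|=O_P(\sigma)$. Since $\|Y\|_{4/3}^2\le\|Y\|_1\|Y\|$, we obtain $\|Y\|_1=\Omega_P(\sigma)$.

*Step 4: restricting to $S$.* When $|\hat\rho-\rho^*|\le1$, every real $y$ satisfies $|y-\hat\rho|\le C|\psi(y)-\hat\tau|+(y-\hat\rho)^2$. So (4) and Lemma 10 give $\int r|\hat f-\hat\rho|=O_P(\sigma^2)$. Consequently,

$$\int_{\{p>\alpha\}}|\hat f-\hat\rho|\le\sigma^{-1/2}O_P(\sigma^2)+\mu\{0<r<\sigma^{1/2}\}^{1/2}\,O_P(\sigma)=o_P(\sigma).$$

It follows that $\int_S|Y|=\Omega_P(\sigma)$ in both cases. If $\int_S|Y|\ge c'\sigma$ and $\|Y\|\le C'\sigma$, the Cauchy–Schwarz inequality gives

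$$\mu\{x\in S:|Y|\ge c'\sigma/2\}\ge\big(c'/(2C')\big)^2.\qquad\square$$

### A.2 Results in the body

*Proof of Proposition 3.* We have $|[\hat f\wedge\hat\rho]_+-f^*|\le|\hat f-f^*|+|\hat\rho-\rho^*|$, and $\Psi^{-1}$ is Lipschitz on bounded intervals. Apply Lemma 10 with smoothness $\min(s,3/2)$. □

For the two theorems, it suffices to show that every subsequence has a further subsequence along which the bound holds. We may therefore assume either $\sigma^2=o(h^3)$ or $h^3=O(\sigma^2)$.

*Proof of Theorem 4.* As $\Psi$ is Lipschitz, it suffices to bound the error of $[\hat f\wedge\hat\rho]_+$ as an estimate of $u$ on $S$.

Suppose $\sigma^2=o(h^3)$. With probability tending to one, $ah\le u\le\hat\rho-ah$ on the set $E$ of Lemma 11. Clipping therefore leaves an error of at least $ah$ on $E$, and the squared error is at least $ca^2h^3$.

Suppose $h^3=O(\sigma^2)$. Take $c$ from Lemma 12(a), and choose $\delta>0$ with $\mu(S\setminus\{\delta\le u\le\rho^*-\delta\})\le c/2$. Since $\hat\rho\to\rho^*$ in probability and $\sigma\to0$, clipping leaves an error of at least $c\sigma$ on a set of measure $c/2$.

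The remaining claims follow by optimising $h$ and applying Proposition 3. □

*Proof of Theorem 5.* Consider the densities $p_\beta$ of Example 6, with $x_0$ at the steep crossing. They agree near $x_0$ and have uniformly bounded $C^{3/2}$ norms. The constants $a,c,C_0$ in Lemma 11 and its proof can thus be taken independent of $\beta$.

Call a set $\{\rho^*-u\in I\}$ a *slab* if $I\subset(0,41ah]$ is an interval of length $ah/4$. Owing to the shallow crossing, every slab has measure at least $ah/(8\Psi'(1)\beta)$ for small $h$. Fix $\beta$ so small that this is at least $(16C_0/a^2+1)h$.

*Case 1: $\sigma^2=o(h^3)$.* With probability tending to one, $\mu(E)\ge ch$ and $\|\hat f-f^*\|^2\le C_0h^3$. By Chebyshev's inequality, every slab then contains a set of measure at least $h$ on which $|\hat f-u|\le ah/4$.

Since $F'$ is bounded below near $\alpha$, there is $c_3>0$ such that, in this range, increasing $u$ by $ah/4$ increases $\eta$ by at least $2c_3h$. Suppose some non-decreasing $g$ has squared error less than $c_3^2(c\wedge1)h^3$. Call $x\in S$ *accurate* if $|g(\hat f(x))-\eta(x)|<c_3h$. The inaccurate points have measure less than $(c\wedge1)h$, so there is an accurate $x\in E$.

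If $\hat f(x)>u(x)+ah$, choose an accurate $x'$ with

$$u(x')-u(x)\in[ah/4,ah/2],\qquad|\hat f(x')-u(x')|\le ah/4.$$

Such a point exists because the first condition defines a slab. Then $\hat f(x')<\hat f(x)$. However, $\eta(x')\ge\eta(x)+2c_3h$, so accuracy gives $g(\hat f(x'))>g(\hat f(x))$. This contradicts monotonicity. The case $\hat f(x)<u(x)-ah$ is symmetric.

*Case 2: $h^3=O(\sigma^2)$.* By Lemma 12(b), with probability at least $1-\varepsilon$ the set

$$N=\{x\in S:|\hat f(x)-\hat f(x+e)|\ge c_4\sigma\}$$

has measure at least $c_4$, for some $c_4>0$. Since $p>0$ almost everywhere, this implies $P(N)\ge c_5>0$.

Suppose some non-decreasing $g$ has squared error at most $\delta^3\sigma^2$. Let $J=[-1,\rho^*+1]$, and define

$$g^-(z)=\inf\{y\in J:g(y)\ge z\},$$

with value $\max J$ if the set is empty. Outside a subset of $S$ of measure $2\delta+o_P(1)$, both $x$ and $x+e$ satisfy $\hat f\in J$ and $|g(\hat f)-\eta|<\delta\sigma$. Since $\eta(x+e)=\eta(x)$, such points obey

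$$|\hat f(x)-\hat f(x+e)|\le g^-(\eta(x)+\delta\sigma)-g^-(\eta(x)-\delta\sigma).$$

The image of $P$ restricted to $S$ under $\eta$ is Lebesgue measure on $[0,P(S)]$. As $g^-$ is monotone with values in $J$, the right side has $P$-integral over $S$ at most $2\delta\sigma|J|$. Therefore

$$P(N)\le2\delta\|p\|_\infty+2\delta|J|/c_4+o_P(1),$$

where the last term does not depend on $g$. For small $\delta$, this contradicts $P(N)\ge c_5$. □

*Proof of Proposition 7.* For both kernels, $1-t_k$ is smaller than any power of $h$, uniformly over $|k|\le1/(2h)$.

(a) We have $\mathbb E\|TP_n-p\|^2\le\sum t_k^2/n+\sum(1-t_k)^2|p_k|^2$. The first sum is $O(\sigma^2)$. The second is $O(h^{2s})$ by Jackson's theorem, which states that trigonometric polynomials of degree $m$ approximate a $C^s$ function uniformly to within $O(m^{-s})$.

(b) Summing Fourier coefficients gives

$$\delta\doteq\|TP_n-p\|_\infty=O_P(h^{-d}n^{-1/2}+h^m)$$

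for every $m$, so $\delta^2=O_P(n^{-1+\varepsilon})$. The value $\hat\eta_f(x)$ lies between $P_n\{p<p(x)-2\delta\}$ and $P_n\{p\le p(x)+2\delta\}$. The empirical distribution function of $p(\mathsf X)$ is uniformly within $O_P(n^{-1/2})$ of $F$. By Example 6, $F$ is Lipschitz on the relevant range. Hence $\sup_S|\hat\eta_f-\eta|=O_P(\delta+n^{-1/2})$.

(c) The excess risk is $\mathcal E(f)=\frac12\int\{(p-f\wedge\alpha)^2-r^2\}$. Pointwise comparison gives

$$\tfrac12\|f\wedge\alpha-p_\alpha\|^2\le\mathcal E(f)\le\tfrac12\|f-p\|^2.$$

By Jackson's theorem, some admissible $f_0$ has $\mathcal E(f_0)=O(h^{2s})$. The class is a ball in a space of dimension $O(h^{-d})$, so it has a uniform $1/n$-net of log-cardinality $O(h^{-d}\log n)$. Each function $f\wedge\alpha-p_\alpha$ is bounded and has variance at most $C\mathcal E(f)$. Bernstein's inequality and a union bound give, with probability tending to one and for all admissible $f$,

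$$|(P_n-P)(f\wedge\alpha-p_\alpha)|\le\tfrac12\mathcal E(f)+C\sigma^2\log n.$$

Comparing the empirical risks of $\bar f$ and $f_0$ yields $\mathcal E(\bar f)\le3\mathcal E(f_0)+4C\sigma^2\log n$. □

## References

F. Bauer, S. Pereverzev, and L. Rosasco. On regularization algorithms in learning theory. *Journal of Complexity*, 2007.

G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 1991.

S. Flaxman, Y. W. Teh, and D. Sejdinovic. Poisson intensity estimation with reproducing kernels. *AISTATS*, 2017.

Y. Li, H. Zhang, and Q. Lin. On the saturation effect of kernel ridge regression. *ICLR*, 2023.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

A. K. Menon and R. C. Williamson. A loss framework for calibrated anomaly detection. *NeurIPS*, 2018.

P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Commentationes Mathematicae Universitatis Carolinae*, 1992.

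B. Schölkopf, J. Platt, J. Shawe-Taylor, A. Smola, and R. C. Williamson. Estimating the support of a high-dimensional distribution. *Neural Computation*, 2001.

A. Thomas, V. Feuillard, and A. Gramfort. Calibration of one-class SVM for MV set estimation. arXiv:1508.07535, 2015.

R. Vert and J.-P. Vert. Consistency and convergence rates of one-class SVMs and related algorithms. *Journal of Machine Learning Research*, 7:817–854, 2006.
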